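\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf Obstructions to Fast and Exact Adiabatic-Like Expansion\\ of Bose-Einstein Condensates in Isotropic Harmonic Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a condensate can be carried exactly from one stationary state to another if it obeys the full Gross-Pitaevskii equation, with no Thomas-Fermi approximation. The trap is harmonic and isotropic, the initial state is radial, and the initial coupling is nonzero. For piecewise analytic trap curvature and continuous, piecewise analytic coupling, we prove that the known self-similar protocols are the only exact ones that end before the first conjugate time of the classical oscillator. Every other such protocol destroys the Gaussian decay of the wavefunction. For constant repulsive coupling in dimension one or three, and any bounded curvature that never exceeds its initial value, we prove that no exact expansion takes place within half a period of the initial trap. In one dimension the bang-bang protocol that is time-optimal in the Thomas-Fermi model is never exact, and for expansion factors up to $3.5$ the limits of strong coupling and of zero friction do not commute. Whether exact expansion at constant coupling is possible in longer times is left open.
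\end{abstract}

\section{INTRODUCTION}

Many experiments with Bose-Einstein condensates include a stage in which the trap is opened and the cloud is brought to rest at a larger size. Slow opening leaves little excitation behind (see \cite{BS} for a recent adiabatic theorem), but it uses up time. Shortcuts to adiabaticity aim at the same final state after a short, specially designed variation of the trap \cite{Muga,Chen}, and they have been realized with condensates \cite{Schaff}.

These designs rest on scaling solutions \cite{Kagan,Castin}. For the Gross-Pitaevskii equation the scaling is exact in two dimensions, and in other dimensions if the coupling is tuned in step with the size of the cloud \cite{Muga,delCampo}. Otherwise an approximation is made. Stefanatos and Li \cite{SL} neglected the kinetic energy, bounded the modulus of the trap curvature by its initial value, and found that the fastest monotone expansion of a one-dimensional condensate is bang-bang with one switching; see also \cite{SL2}. Later work replaced this Thomas-Fermi approximation by variational or averaged equations for the width \cite{HMC20,HMC21}, and it was suggested in \cite{HMC21} that the minimum time at finite coupling should lie between its noninteracting and Thomas-Fermi values. These reductions do not tell us whether the condensate itself admits a fast frictionless expansion.

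Here we answer this question for isotropic traps, radial states, and protocols that end before the classical oscillator reaches a conjugate point. Under a mild condition on the way in which the protocol first leaves the scaling law, we prove that the final wavefunction has no Gaussian decay at any rate, so that it cannot be stationary (Theorem~\ref{main}). The restriction on conjugate points cannot be removed. At constant repulsive coupling in dimensions one and three, the condition holds for every control that weakens the trap and never makes it stiffer than it was initially. An exact expansion of this kind therefore needs more than half a period of the initial trap, however small the expansion and however weak or strong the coupling (Theorem~\ref{half}). In one dimension, with the control bound of \cite{SL}, this persists when a sufficiently small friction is tolerated (Theorem~\ref{limits}).

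The closest mathematical results are the dynamical versions of Hardy's uncertainty principle \cite{EKPV,CF}, which exclude Gaussian decay at two times if the rates exceed a threshold. Our result has no threshold, and its mechanism is nonlinear. The known obstructions to bilinear control of the Gross-Pitaevskii equation \cite{CT} show that the attainable set is topologically small, but do not exclude a given target. For a condensate in a box with a moving wall the situation is quite different, since local exact controllability holds in any time for generic chemical potentials \cite{BLT}. Our proof borrows a weighted estimate of Kenig, Ponce and Vega \cite{KPV}, the description of exponential series in the Borel plane that is familiar from resurgence theory \cite{Ecalle}, and a formal version of the Zakharov-Shabat pair \cite{ZS} together with the hypergeometric reduction of Satsuma and Yajima \cite{SY}.

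\section{FORMULATION OF THE PROBLEM IN TERMS OF AN EFFECTIVE COUPLING}

In the units of the initial trap, whose period is then $2\pi$, the condensate obeys
\begin{equation}\label{GP}
i\partial_t\psi=-\tfrac12\Delta\psi+\tfrac12u(t)|x|^2\psi+g(t)|\psi|^2\psi,\qquad x\in\mathbb{R}^d,\quad 0\le t\le T.
\end{equation}
The control consists of the curvature $u$ and the coupling $g$, both real, bounded and measurable. The initial state $\psi(0)=\phi$ is a nonzero real radial Schwartz function with
\begin{equation}\label{stat}
(H-\mu)\phi+g_0\phi^3=0,\qquad H=\tfrac12(-\Delta+|x|^2),\qquad g_0\neq0.
\end{equation}
The ground state is the main example, and for $d=1$ radial means even. A \emph{trajectory} is a radial solution of (\ref{GP}) that starts from $\phi$ and is continuous in time with values in the Schwartz space. For $d\le3$ and constant $g>0$, every $u$ has a unique trajectory \cite{Carles}. We write radial functions as functions of $r=|x|^2/2$, so that $H=-r\partial_r^2-\frac d2\partial_r+r$. A function $f$ has \emph{Gaussian decay} if $e^{\delta r}f\in L^2(\mathbb{R}^d)$ for some $\delta>0$. Stationary states of confining harmonic traps have this property.

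We recall the scaling transformation \cite{Kagan,Castin,Muga}.

\begin{proposition}\label{lens}
Let $b(t)>0$ have a bounded second derivative, and put
\begin{equation}\label{ansatz}
\psi(t,r)=b^{-d/2}e^{ir\dot b/b}\,\Psi(\tau,r/b^2),\qquad \tau=\int_0^t b^{-2}.
\end{equation}
Then $\psi$ solves (\ref{GP}) if and only if $\Psi$ solves the same equation in the time $\tau$, with curvature $b^3(\ddot b+ub)$ and coupling $gb^{2-d}$.
\end{proposition}

\begin{IEEEproof}
Substitute (\ref{ansatz}) in (\ref{GP}). The terms linear in $\dot b$ cancel, and so do those containing $\dot b^2$. Multiplying what remains by $b^2$ gives the stated equation.
\end{IEEEproof}

Let $b$ solve $\ddot b+ub=b^{-3}$ with $b(0)=1$, $\dot b(0)=0$. Then $\Phi=e^{i\mu\tau}\Psi$ satisfies
\begin{equation}\label{fixed}
i\partial_\tau\Phi=(H-\mu)\Phi+G|\Phi|^2\Phi,\qquad \Phi(0)=\phi,\qquad G=gb^{2-d}.
\end{equation}
Both controls now act through the \emph{effective coupling} $G$. We call the control \emph{self-similar} if $G=g_0$ almost everywhere. In that case $\Phi=\phi$, and if $\dot b(T)=0$ then $\psi(T)$ is stationary for the frequency $b(T)^{-2}$ and the coupling $g_0b(T)^{d-2}$. These are the exact protocols of \cite{Muga,delCampo}.

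\begin{problem}\label{p1}
Determine whether a control that is not self-similar can lead to a stationary state.
\end{problem}

The second problem is the one in \cite{SL}, posed for the full equation. Take $d=1$, constant $g=g_0>0$ and unit mass. The ground state for the frequency $\omega$ minimizes
\[
\cE_\omega(f)=\tfrac12\int\left(|f'|^2+\omega^2x^2|f|^2+g|f|^4\right)dx .
\]
Let $\phi$ be the ground state for $\omega=1$. Given an expansion factor $\gamma>1$, put $\omega_T=\gamma^{-3/2}$.

\begin{problem}\label{p2}
Estimate the infimum $T_\varepsilon(g,\gamma)$ of the times $T$ for which some control $|u|\le1$ achieves $\cE_{\omega_T}(\psi(T))\le(1+\varepsilon)\min\cE_{\omega_T}$.
\end{problem}

\section{RIGIDITY OF FAST FRICTIONLESS EVOLUTION}

\begin{definition}
A control \emph{has no conjugate point} if the solution of $\ddot y+uy=0$, $y(0)=0$, $\dot y(0)=1$ is positive on $(0,T]$.

For a control that is not self-similar, let $t_0<T$ be the largest time such that $G=g_0$ almost everywhere on $[0,t_0]$. The control \emph{departs regularly} if, after a change on a null set, the limit $\kappa=\lim_{t\downarrow t_0}G(t)/g_0$ exists, $\kappa\notin\{4,9,16,\dots\}$, and $G-g_0$ is either nonnegative or nonpositive on some interval $(t_0,t_0+\epsilon)$.
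\end{definition}

\begin{theorem}\label{main}
Let $\psi$ be a trajectory of a control that has no conjugate point and departs regularly. Then $\psi(T)$ does not have Gaussian decay.

In particular, let $u$ be piecewise analytic, let $g$ be continuous and piecewise analytic with $g(0)=g_0$, and suppose that there is no conjugate point. If $\psi(T)$ is a stationary state of a confining harmonic trap, then the control is self-similar.
\end{theorem}

Piecewise analytic means analytic on each closed interval of a finite partition. The second assertion follows from the first, because $G$ is then continuous and piecewise analytic, with $G(0)=g_0$.

The first assertion can fail as soon as a conjugate point is reached. Indeed, take $u=1$ and $g=0$ for $t>0$. This control departs regularly with $\kappa=0$, its first conjugate point is $t=\pi$, and $\psi(\pi)=e^{-i\pi H}\phi=e^{-i\pi d/2}\phi$.

The idea of the proof is the following. The nonlinearity gives the tail of $\phi$ components with the decay rates $e^{-r},e^{-3r},e^{-5r},\dots$. A change of $G$ releases part of the component $e^{-mr}$, which then moves as a free squeezed Gaussian. For large $m$ it spreads faster than Gaussian decay at a later time permits. We have to show that it is really released, and that the nonlinearity cannot absorb it again.

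The function $y$ in the definition equals $b\sin\tau$, so there is no conjugate point exactly when $\tau(T)<\pi$. Up to the time $t_0$ we have $\Phi=\phi$, and we move the origin of $\tau$ to that time. For the rest of this section we \emph{assume}, in order to reach a contradiction, that $\Phi$ solves (\ref{fixed}) on $[0,\tau_*]$, with $0<\tau_*<\pi$, and that $\Phi(\tau_*)$ has Gaussian decay.

\subsection{Gaussian decay at intermediate times}

Each positive solution of $y''+y=0$ defines a \emph{free frame}. By Proposition~\ref{lens}, the substitution
\begin{equation}\label{frame}
\Phi(\tau,r)=e^{i\mu\tau}y^{-d/2}e^{iry'/y}\,w(t,r/y^2),\qquad t=\int_0^\tau y^{-2},
\end{equation}
turns (\ref{fixed}) into
\begin{equation}\label{free}
i\partial_tw+\tfrac12\Delta w=F,\qquad F=Gy^{2-d}|w|^2w .
\end{equation}
In this section $t$ denotes the time of a free frame from now on. We use the following estimate from \cite{KPV}, in the form given in \cite[Lemma 1]{EKPV}.

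\begin{theorem}[Kenig, Ponce, Vega]\label{kpv}
There are $\epsilon_0,C>0$ with the following property. Let $f\in C([0,1];L^2(\mathbb{R}^d))$ be a strong solution of $\partial_tf=i(\Delta+V)f+F$, where $V$ is complex and $\|V\|_{L^1_tL^\infty_x}\le\epsilon_0$. Then, for every $k\in\mathbb{R}^d$ for which the right side is finite,
\[
\sup_t\|e^{k\cdot x}f(t)\|_2\le C\Big(\|e^{k\cdot x}f(0)\|_2+\|e^{k\cdot x}f(1)\|_2+\int_0^1\|e^{k\cdot x}F(t)\|_2\,dt\Big).
\]
\end{theorem}

\begin{proposition}\label{gauss}
(i) There is $\delta>0$ such that $\Phi=O(e^{-\delta r})$ uniformly on $[0,\tau_*]$.

(ii) Let $f$ be continuous on $[0,\tau_1]$, $\tau_1<\pi/2$, with values in the Schwartz space. Suppose that $f(0)=0$, $f=O(e^{-\delta r})$ and
\[
|(i\partial_\tau-H+\mu)f|\le Ce^{-\delta r}|f|+Ce^{-\alpha r}.
\]
If $0<\alpha'<\alpha$, then $e^{\alpha'r}f(\tau)\in L^2$ for all sufficiently small $\tau$.
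\end{proposition}

\begin{IEEEproof}
Square the estimate of Theorem~\ref{kpv} and integrate it against $e^{-|k|^2/\beta}dk$, where $\beta>0$. This shows that if $e^{\beta r}f$ is in $L^2$ at both ends and $e^{\beta r}F$ is bounded in $L^2$, then $e^{\beta r}f$ is bounded in $L^2$. By rescaling, this holds on any time interval. It also holds for any bounded $V$ that tends to zero at infinity uniformly in time, because the part of $Vf$ inside a large ball can be included in $F$.

For (i), apply this in the frame $y=\cos(\tau-\tau_*/2)$. Since $\nabla\Phi$ is bounded, the weighted $L^2$ bound gives a pointwise bound with a smaller rate.

For (ii), use $y=\cos\tau+A\sin\tau$, with $A\ge1$ so large that $\delta y(\tau_1)^2>\alpha$. Since $y\ge1$, the source and the final value are $O(e^{-\alpha r})$ in this frame. Hence $e^{\beta r/y(\tau)^2}f(\tau)\in L^2$ for every $\beta<\alpha$, and $y(\tau)\to1$ as $\tau\to0$.
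\end{IEEEproof}

\subsection{The tail of the stationary state}

The group $U(\tau)=e^{-i\tau(H-\mu)}$ acts on Gaussians by $U(\tau)e^{-ar}=J_\tau(a)e^{-\cM_\tau(a)r}$, where
\begin{equation}\label{mob}
\cM_\tau(a)=\frac{a\cos\tau+i\sin\tau}{\cos\tau+ia\sin\tau},\qquad
J_\tau(a)=\frac{e^{i\mu\tau}}{(\cos\tau+ia\sin\tau)^{d/2}},\qquad
\partial_\tau\cM_\tau=i(1-\cM_\tau^2).
\end{equation}

\begin{definition}
Fix an odd $m\ge3$ and put $M=m+2$. A \emph{packet} with exponent $a$ and order $P\in\mathbb{R}$ is a function
\begin{equation}\label{packet}
f(r)=r^K\int_0^M\sigma^{K-P-1}\beta(\sigma)e^{-(a+\sigma)r}d\sigma,
\end{equation}
where $\re a>1/2$, $K>P$ is a positive integer, and $\beta$ is holomorphic near $[0,M]$. Its coefficient is $c=\Gamma(K-P)\beta(0)$, so that $f=e^{-ar}r^P(c+O(1/r))$ as $r\to\infty$. A function is \emph{negligible} if it is a finite sum of integrals of $r^ke^{-a'r}$, $k\ge0$, against finite measures with compact support in $\re a'>M$.
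\end{definition}

\begin{proposition}\label{calc}
(i) The conjugate of a packet is a packet with data $\bar a,P,\bar c$. The product of two packets is a packet plus a negligible function. Exponents and orders add, and coefficients multiply.

(ii) For small $\tau$, $U(\tau)f$ is a negligible function plus a packet with exponent $\cM_\tau(a)$, order $P$ and coefficient $cJ_\tau(a)\cM_\tau'(a)^P$.

(iii) If $f$ has real exponent $j\ge3$, order $P+1$ and coefficient $c$, there is a packet $f_1$ with exponent $j$, order $P$ and coefficient $c/(1-j^2)$ such that $(H-\mu)f_1-f$ is negligible.

In (i) and (ii) all neighborhoods and bounds are uniform if $\tau$ is small, $a$ stays in a compact set, and $\beta$ is bounded on a fixed neighborhood of $[0,M]$.
\end{proposition}

\begin{IEEEproof}
An integration by parts raises $K$ by one and replaces the density $\sigma^{K-P-1}\beta$ by its primitive, with a negligible boundary term. Thus $K$ can be increased at will, and a packet of order $P-1$ can be regarded as a packet of order $P$ with coefficient zero.

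(i) The density of a product is the convolution of the densities. The part with $\sigma>M$ is negligible. On $[0,M]$ the convolution of $\sigma^{\alpha_1-1}\beta_1$ and $\sigma^{\alpha_2-1}\beta_2$ is
\[
\sigma^{\alpha_1+\alpha_2-1}\int_0^1\theta^{\alpha_1-1}(1-\theta)^{\alpha_2-1}\beta_1(\theta\sigma)\beta_2((1-\theta)\sigma)\,d\theta ,
\]
and the integral is holomorphic on a convex neighborhood of $[0,M]$.

(ii) We have $U(\tau)(r^Ke^{-ar})=(-\partial_a)^K(J_\tau e^{-\cM_\tau r})$. This is $e^{-\cM_\tau r}$ times a polynomial in $r$ with leading term $J_\tau(\cM_\tau'r)^K$. In (\ref{packet}) take $\cM_\tau(a+\sigma)-\cM_\tau(a)$ as the new variable. This map fixes $0$ and is within $O(\tau)$ of the identity near $[0,M]$. Deform the new path into $[0,M]$ followed by a segment of length $O(\tau)$, whose contribution is negligible. The change of variable multiplies the coefficient by $\cM_\tau'(a)^{P-K}$.

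(iii) Write $f$ with the prefactor $r^{K+1}$ and look for $f_1$ with the prefactor $r^K$ and density $\beta_1$. Put $a=j+\sigma$, and let $I$ denote integration from $0$ to $\sigma$. Up to a negligible function, $(H-\mu)f_1$ has the prefactor $r^{K+1}$ and the density
\[
(1-a^2)\beta_1+I\big[((2K+\tfrac d2)a-\mu)\beta_1\big]-K(K-1+\tfrac d2)I^2\beta_1 .
\]
Equating this with the density of $f$ gives a Volterra equation, since $1-a^2\ne0$ near $[0,M]$. Its Neumann series converges to a function of the form $\sigma^{K-P-1}$ times a holomorphic function.
\end{IEEEproof}

In what follows, indices $j,j_1,j_2,j_3$ are odd and positive. Put $p=\mu/2-d/4$ and $p_j=jp-(j-1)/2$. If $j_1+j_2+j_3=j$, then $p_{j_1}+p_{j_2}+p_{j_3}=p_j+1$.

\begin{proposition}\label{tail}
For every odd $m\ge3$ there are real packets $\phi_j$, $j\le m$, with exponent $j$, order $p_j$ and coefficient $c_j\ne0$, such that $\phi=\sum_{j\le m}\phi_j+O(e^{-(m+3/2)r})$. The coefficients are given by
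\begin{equation}\label{Q}
Q(z)=\sum_jc_jz^j=\frac{c_1z}{1-g_0c_1^2z^2/8},\qquad (D^2-1)Q=g_0Q^3,\qquad D=z\partial_z.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The function $f=r^{d/4}\phi$ solves $f''=(1-\mu/r+O(r^{-2}))f$. By the standard asymptotic theory of linear equations, $\phi\sim c_1r^pe^{-r}$ with $c_1\ne0$. The decaying solution of $(H-\mu)f=0$ is $e^{-r}\mathsf{U}(-p,d/2,2r)$, where $\mathsf U$ is Kummer's function. By \cite[\S13.4]{DLMF}, for an integer $K>p$ it is a constant multiple of
\[
r^K\int_0^\infty\sigma^{K-p-1}\,{}_2F_1(-p,1-p-\tfrac d2;K-p;-\tfrac\sigma2)\,e^{-(1+\sigma)r}d\sigma .
\]
Truncate the integral at $M$ and normalize the coefficient to $c_1$ to obtain $\phi_1$. By Proposition~\ref{calc} we can then solve $(H-\mu)\phi_j=-g_0\sum_{j_1+j_2+j_3=j}\phi_{j_1}\phi_{j_2}\phi_{j_3}$ successively, up to negligible functions. The resulting recursion for $c_j$ is the differential equation in (\ref{Q}), which the stated rational function satisfies.

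The remainder $R=\phi-\sum\phi_j$ is $o(r^pe^{-r})$ and satisfies $(H-\mu)R=O(e^{-r})R+O(e^{-(m+7/4)r})$. Suppose that the right side is $O(e^{-\alpha r})$ with $\alpha>1$. Variation of constants from infinity gives a particular solution that is $O(e^{-\alpha'r})$ for all $\alpha'<\alpha$. It equals $R$, because no nonzero homogeneous solution is $o(r^pe^{-r})$. Finitely many repetitions give the claim.
\end{IEEEproof}

\subsection{Gaussian decay limits the speed of spreading}

For a bounded function $f$ put $\cL f(a)=\int_0^\infty f(r)e^{ar}dr$, $\re a<0$. A component $e^{-a'r}$ of $f$ produces a singularity of $\cL f$ at $a'$. By (\ref{mob}), a free Gaussian released at $a'=m$ has $\im a'\approx-(m^2-1)\tau$. We show that our assumption allows only an imaginary part of order $m\tau$. In this subsection $M$ is an arbitrary positive number.

\begin{definition}
Let $\ell(t)$ be a positive affine function on a compact interval, and let $\lambda,M>0$. A bounded function $f(t,r)$ belongs to $\cA(\ell,\lambda,M)$ if there are $R\ge1$ and $C$, independent of $t$, such that $f=f_1+f_2$ for $r\ge R$, where $|f_2|\le Ce^{-Mr}$, the function $f_1(t,\cdot)$ is holomorphic near the sector $\ell(t)|\im r|\le\re r-R$, and $|f_1|\le Ce^{-\lambda\re r/\ell(t)}$ in this sector. We use the same notation at a single time.
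\end{definition}

The class grows when $\ell$ increases or when $\lambda$ or $M$ decreases. Proposition~\ref{tail}, with $m$ large, gives
\begin{equation}\label{phiA}
\phi\in\cA(\ell,\ell/2,M)\quad\text{for all }\ell,M>0.
\end{equation}

\begin{proposition}\label{step}
Let $w$ be the solution of (\ref{free}) given by a free frame on $[0,t_1]$, with $w=O(e^{-\delta r})$. Suppose that $w\in\cA(\ell,\lambda,M)$, where $M\ge\max(\delta,|\dot\ell|)$, and put $M'=M+2\delta$.

(i) If $w(t)\in\cA(\ell(t),3\lambda,M')$ for $t=0$ and $t=t_1$, then $w\in\cA(\ell-\epsilon,\lambda,M+\delta)$ whenever $0\le\epsilon\le\lambda/M'$ and $\ell-\epsilon>0$.

(ii) Let $\ell$ be constant, $\lambda\le\ell\delta/2$, $w(0)\in\cA(\ell,\lambda,M')$, and $t_M=\frac2\ell(\frac1M-\frac1{M'})<t_1$. Then $w\in\cA(\ell,\lambda',M+\delta)$ on $[0,t_1-t_M]$ for every $\lambda'<\lambda$.
\end{proposition}

\begin{IEEEproof}
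Put $\Lambda=3\lambda$ in case (i) and $\Lambda=\lambda$ in case (ii). In the decomposition $w=w_1+w_2$ both terms are $O(e^{-\delta r})$ on the real axis. Taking $w_1(r)^2\overline{w_1(\bar r)}$ as the holomorphic part of $|w|^2w$, we find $F\in\cA(\ell,\Lambda,M')$.

\emph{Transport.} Put $L_f(t,a)=\int_0^\infty f(t,r)r^{d/2-1}e^{ar}dr$. If $f\in\cA(\ell,\Lambda,M')$, we can integrate $f_1$ along the rays $R+(\ell\pm i)[0,\infty)$. Hence $L_f(t,\cdot)$ continues holomorphically to the complement of
\[
S_t=\{|\im a|+\Lambda\le\ell(t)\re a\}\cup\{\re a\ge M'\}.
\]
It is bounded, uniformly in $t$, wherever both inequalities fail by a fixed margin. In the variable $q=1/a=\xi+i\eta$, the set $S_t\cup\{\infty\}$ becomes the compact set
\[
\tilde S_t=\{|\eta|+\Lambda|q|^2\le\ell(t)\xi\}\cup\{M'|q|^2\le\xi\}.
\]
The \emph{orbit} through $(t,q)$ is $q(t')=q+i(t'-t)$, $0\le t'\le t_1$. For $\xi<0$, the function $(-q(t'))^{-d/2}e^{r/q(t')}$ solves $i\partial_{t'}f=\frac12\Delta f$. Integrating (\ref{free}) against it gives, for $t_e=0$ and for $t_e=t_1$,
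\begin{equation}\label{transport}
L_w\Big(t,\frac1q\Big)=\Big(\frac q{q(t_e)}\Big)^{d/2}L_w\Big(t_e,\frac1{q(t_e)}\Big)-i\int_{t_e}^t\Big(\frac q{q(t')}\Big)^{d/2}L_F\Big(t',\frac1{q(t')}\Big)dt' ,
\end{equation}
with principal powers. For $t_e=0$ the right side is holomorphic on the open set $O_t^-$ of those $q$ for which $q(t')\notin\tilde S_{t'}$ for all $t'\le t$. For $t_e=t_1$ it is holomorphic on the set $O_t^+$ defined in the same way with $t'\ge t$. In case (ii) we also require in the definition of $O^+_t$ that $q(t_1)$ lie outside the disc $M|q|^2\le\xi$, and we consider only $t\le t_1-t_M$.

\emph{Continuation.} We claim that $O_t^-\cup O_t^+$ is the complement of $\tilde S_t$. Fix $\xi\ge0$ and consider the set $\{(t',\eta):\xi+i\eta\in\tilde S_{t'}\}$. If $\xi>1/M'$ it is convex, so an orbit through a point outside it cannot meet it both in the past and in the future. If $\xi\le1/M'$ it has the form $|\eta|\le\eta_*(t')$, and $\eta_*$ has Lipschitz constant at most $|\dot\ell|\xi\le1$. An orbit that is above it then stays above it in the future, and one that is below it stays below it in the past. This proves the claim in case (i).

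In case (ii), the vertical sections $|\eta|\le\eta_*$ of $\tilde S_t$ do not depend on time. Adding the disc $M|q|^2\le\xi$ enlarges them to $|\eta|\le\eta_1$. A point of this disc outside $\tilde S_t$ has $|\eta|>\ell\xi-\lambda\xi/M\ge\ell\xi/2$. So no empty section becomes nonempty, and whenever $\eta_1>\eta_*$,
\[
\eta_1-\eta_*\le\frac{\eta_1^2-\eta_*^2}{\eta_1}\le\frac{\xi(1/M-1/M')}{\ell\xi/2}=t_M .
\]
Thus every point above $\tilde S_t$ belongs to $O_t^+$, and the claim follows again.

In both cases, these descriptions also show that the complement of $O_t^-\cap O_t^+$ is a compact set whose vertical sections are intervals or empty. Hence $O_t^-\cap O_t^+$ is connected. The two expressions (\ref{transport}) agree for $\xi<0$, so they agree on all of this set. Together they continue $L_w(t,\cdot)$ to the complement of $S_t$. Near $a=0$ the defining integral converges.

\emph{Bounds.} Take $0<\Lambda'<\Lambda$ and $M''=M+3\delta/2$. We show that $L_w$ is bounded, uniformly in $t$, on
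\[
Z_t=\{0\le\re a\le M'',\ |\im a|+\Lambda'\ge\ell(t)\re a\}.
\]
For bounded $a$ this follows from (\ref{transport}) by compactness in $(t,a)$. For large $a\in Z_t$ we have $|\eta|\ge\xi\max\ell$, and we use the half of the orbit on which $|\eta|$ increases. Along it $|q|$ increases, $\re(1/q)$ does not increase, and $|\eta|\ge\xi\max\ell$ persists. In case (ii), if this is the future half, then also $\re(1/q(t_1))\le\xi/t_M^2$, which is small. All terms in (\ref{transport}) are therefore bounded.

\emph{Inversion.} For small $\alpha>0$,
\[
Y(r):=\int_r^\infty(r'-r)\,r'^{\,d/2-1}w(t,r')\,dr'=\frac1{2\pi i}\int_{\re a=\alpha}L_w(t,a)\,e^{-ar}\frac{da}{a^2}.
\]
Move the path to the right boundary of $Z_t$. The two slanted segments, if present, contribute an entire function $Y_1$. The part on $\re a=M''$ contributes $Y_2=O(e^{-M''r})$. All derivatives of $Y_2=Y-Y_1$ are bounded for $r\ge1$, so interpolation on unit intervals gives $Y_2''=O(e^{-(M+5\delta/4)r})$. If $a$ lies on a slanted segment and $(\ell-\epsilon)|\im r|\le\re r$, then
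\[
\re(ar)\ge\Big(\re a-\frac{\ell\re a-\Lambda'}{\ell-\epsilon}\Big)\re r\ge\frac{\Lambda'-\epsilon M'}{\ell-\epsilon}\,\re r .
\]
Choose $\Lambda'=5\lambda/2$ in case (i), and $\epsilon=0$, $\lambda'<\Lambda'<\lambda$ in case (ii). Then $w=r^{1-d/2}Y_1''+r^{1-d/2}Y_2''$ is the required decomposition.
\end{IEEEproof}

\begin{proposition}\label{quadrant}
There is an odd $m\ge3$ such that, for all sufficiently small $\tau>0$, $\cL\Phi(\tau)$ continues holomorphically to
\[
\Omega=\{\re a<m+1,\ \im a<-(m-1)^2\tau\}.
\]
\end{proposition}

\begin{IEEEproof}
Call a function of $r$ \emph{sectorial} if there are $\ell,\lambda$ such that it belongs to $\cA(\ell,\lambda,M)$ for all $M$. This property is preserved by dilations. It is also preserved by a factor $e^{i\beta r}$ with $\beta$ real: increase $\ell$ while keeping $\lambda/\ell$ fixed, and use $|e^{i\beta r}|\le e^{|\beta|\re r/\ell}$ in the sector. So it does not depend on the frame, and $\phi$ has it by (\ref{phiA}).

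First use the frame $y=\cos(\tau-\tau_*/2)$. By Proposition~\ref{gauss}(i) there is $\delta>0$ such that $w\in\cA(\ell,\lambda,\delta)$ for all $\ell,\lambda$, with $w_1=0$. Take $\ell$ large and $\lambda$ small. Apply Proposition~\ref{step}(ii) with $M=\delta,2\delta,\dots$, letting the second parameter decrease to $\lambda/2$. The total loss of time is $3/(\ell\delta)$, which is less than the length of the interval if $\ell$ is large. Hence $\Phi(\tau_1)$ is sectorial for some $\tau_1\in(0,\pi/2)$.

Now use the frame $y=\cos\tau$, so that $t=\tan\tau$ runs over $[0,t_1]$ with $t_1=\tan\tau_1$. Here $w(0)=\phi$, and $w(t_1)\in\cA(\ell_1,\lambda_1,M)$ for all $M$. Put $C_1=\ell_1/t_1$, fix $\epsilon_1>0$, and let $\lambda=\min(\lambda_1/3,\epsilon_1/6)$. The end conditions of Proposition~\ref{step}(i) then hold for all $M$ and all $\ell\ge C_1t+\epsilon_1$. Apply it with the constant $\ell=\ell_1+\epsilon_1$ and $\epsilon=0$ until $M\ge C_1$, and then enlarge $\ell$ to $C_1t+\ell_1+\epsilon_1$. Each further application raises $M$ by $\delta$ and lowers $\ell$ by any amount up to $\lambda/(M+2\delta)$. The sum of these amounts diverges, so we reach $\ell=C_1t+\epsilon_1$ in finitely many steps. Continuing with $\epsilon=0$, we get $w\in\cA(C_1t+\epsilon_1,\lambda,M)$ for all $M$.

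Given $\tau$, take $\epsilon_1=t=\tan\tau$ and $M=m+1$. By (\ref{frame}), $\Phi(\tau,r)$ is a multiple of $e^{-itr}w(t,(1+t^2)r)$. Integrating its holomorphic part along a ray with direction $(C_1+1)t-i$ continues $\cL\Phi(\tau)$ to the region
\[
\re a<m+1,\qquad -\im a>t+(C_1+1)t\re a .
\]
For small $\tau$ we have $t\le2\tau$. The region then contains $\Omega$ as soon as $(m-1)^2\ge2+2(C_1+1)(m+1)$.
\end{IEEEproof}

\subsection{The released wave}

Fix $m=2n+1$ as in Proposition~\ref{quadrant}, and put $\varpi=m^2-1$. The amplitude of the released wave will be given by a model system for odd formal power series $V=\sum V_j(\theta)z^j$ and $W=\sum W_j(\theta)z^j$:
\begin{equation}\label{model}
\partial_\theta V=(D^2-1)V-\kappa g_0V^2W,\qquad \partial_\theta W=-(D^2-1)W+\kappa g_0W^2V,\qquad V(0)=W(0)=Q.
\end{equation}
This is a triangular system of ordinary differential equations for the coefficients.

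\begin{proposition}\label{amp}
For every real $\kappa$,
\[
\lim_{\theta\to\infty}e^{-\varpi\theta}V_m(\theta)=c_m\prod_{k=1}^n\Big(1-\frac\kappa{k^2}\Big).
\]
\end{proposition}

\begin{IEEEproof}
Put $\nu=\kappa g_0/2$. For an odd series $X$ let $E=(D-m)X-V+\nu WX^2$. At $\theta=0$ the conditions $E_j=0$, $j<m$, determine $X_j$ for $j<m$, and these determine $E_m$. Take such an $X$ and let it evolve by
\[
\partial_\theta X=(D+m)V+(\varpi-2\nu VW)X+\nu X^2(D-m)W .
\]
This is the Riccati form of the pair in \cite{ZS}. Substitution of (\ref{model}) gives
\[
\partial_\theta E=\big(\varpi-2\nu VW+2\nu X(D-m)W\big)E .
\]
Hence $E_j=0$ for $j<m$ and all $\theta$, and $E_m(\theta)=e^{\varpi\theta}E_m(0)$. By induction, $V_j$, $W_j$ and $X_j$ are $O(e^{j^2\theta})$ for $j<m$. So the coefficient of $z^m$ in $WX^2$ is $O(e^{m(m-2)\theta})=o(e^{\varpi\theta})$, and the limit equals $-E_m(0)$.

Now $-E_m(0)$ is a polynomial in $\kappa$ of degree at most $n$, with value $c_m$ at $\kappa=0$. It remains to show that it vanishes at $\kappa=k^2$ for $1\le k\le n$. For this it suffices to find an odd series $X$ with $E=0$ at $\theta=0$. Put $X=Df/(\nu Qf)$, where $f=1+O(z^2)$ is even. The equation $E=0$ becomes $(D-m)(Df/Q)=\nu Qf$. With $\zeta=g_0c_1^2z^2/8$, $\chi=\zeta/(\zeta-1)$ and $\vartheta=\chi\partial_\chi$, it reads
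\[
\big((1-\chi)\vartheta-n-1\big)\vartheta f+\kappa\chi f=0 .
\]
For $f=\sum f_l\chi^l$ this is $l(l-n-1)f_l=((l-1)^2-\kappa)f_{l-1}$. When $\kappa=k^2$ and $1\le k\le n$, there is a solution with $f_0=1$ and $f_l=0$ for $l>k$.
\end{IEEEproof}

The squares $\kappa=k^2$ correspond to the radiationless multisoliton data of \cite{SY}. This is why they appear in the definition of regular departure.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Put $h=G-g_0$ and $h_0=h(0+)=(\kappa-1)g_0$. We use packets with $M=m+2$.

\emph{Expansion of the solution.} Set $v_1=0$ and $\Phi_j=\phi_j+v_j$, and define for $3\le j\le m$
\begin{equation}\label{picard}
v_j(\tau)=-i\int_0^\tau U(\tau-\tau')\sum_{j_1+j_2+j_3=j}\Big[h\,\Phi_{j_1}\bar\Phi_{j_2}\Phi_{j_3}+g_0\big(\Phi_{j_1}\bar\Phi_{j_2}\Phi_{j_3}-\phi_{j_1}\phi_{j_2}\phi_{j_3}\big)\Big](\tau')\,d\tau'.
\end{equation}
Expanding this recursion writes $v_j$ as a finite sum over rooted trees. Each vertex has three ordered inputs, of which the middle one is conjugated. An input is a leaf $\phi_k$ or another vertex. A vertex $e$ has a level $j_e$, the sum of the indices of the leaves below it, and a time $\tau_e$ not exceeding the time of its parent. It has a sign $\epsilon_e=\pm1$, given by the parity of the number of conjugations between it and the root. Finally it has a weight, $g_0$ or $h(\tau_e)$. A vertex whose inputs are all leaves has the weight $h(\tau_e)$. In particular this holds for the earliest vertex.

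The term of a tree with $N$ vertices is an integral over their times. By Proposition~\ref{calc}, for small $\tau$ its integrand is, up to a negligible function, the product of the weights, the factors $-i\epsilon_e$, and a packet of order $p_j+N$ with exponent $a=j+O(\tau)$. Here we use that negligible functions stay negligible under conjugation, products and short flows. Dropping them, we write $v_j=\tilde v_j+O(e^{-Mr})$.

By (\ref{mob}), on an edge leaving a vertex of level $k$ the imaginary part of the exponent changes at a rate of at most $k^2$, if $\tau$ is small. The levels of the edges present at any one time add up to at most $j$. Therefore
\begin{equation}\label{imag}
|\im a|\le j^2\tau\quad\text{for all packets in }\tilde v_j .
\end{equation}

By Proposition~\ref{tail} and (\ref{picard}), the function $\phi+\sum v_j$ solves (\ref{fixed}) on a short interval with an error $O(e^{-(m+3/2)r})$, because the omitted products have level at least $m+2$. Apply Proposition~\ref{gauss}(ii) to its difference from $\Phi$. For small $\tau$ we obtain
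\begin{equation}\label{expansion}
\Phi(\tau)=\sum_{j\le m}(\phi_j+\tilde v_j(\tau))+R,\qquad e^{(m+1)r}R\in L^2 .
\end{equation}
Fix $\tau>0$ small enough for all of this and for Proposition~\ref{quadrant}, and such that $h$ has one sign on $(0,\tau)$. We also require that all exponents be within $1/4$ of their levels, and that $m^2\tau$ be small compared with the width of the neighborhood of $[0,M]$ on which the functions $\beta$ are holomorphic.

\emph{An upper bound.} The transform $\cL\tilde v_m(\tau)$ is holomorphic outside the rectangle
\[
\mathcal R=\{m-\tfrac14\le\re a\le m+M+1,\ |\im a|\le m^2\tau\}.
\]
The transforms of all the other terms in (\ref{expansion}) continue to $\Omega$, by (\ref{imag}) and Proposition~\ref{quadrant}. Since $\Omega\setminus\mathcal R$ is connected, $\cL\tilde v_m(\tau)$ continues to the complement of $\mathcal R\setminus\Omega$.

For $\re a>1$ put $\Theta(a)=\frac i2\log\frac{a-1}{a+1}$. Then $\Theta'(a)=i/(a^2-1)$, and
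\begin{equation}\label{theta}
\Theta(\cM_{\tau'}(a))=\Theta(a)+\tau',\qquad |\re\Theta(a)|\le\frac{|\im a|}{(\re a)^2-1},\qquad \re\Theta(a)\le0\ \text{ if }\im a\ge0,
\end{equation}
where the first identity holds for small $\tau'$. On $\mathcal R\setminus\Omega$ we thus have $\re\Theta\le\rho\tau$, with
\[
\rho=\max\Big(\frac{(m-1)^2}{(m-1/4)^2-1},\ \frac{m^2}{(m+1)^2-1}\Big)<1 .
\]
For $s>0$ define
\[
Z(s)=\frac1{2\pi i}\oint\cL\tilde v_m(\tau)(a)\,e^{s\Theta(a)}da,
\]
with the contour running clockwise around $\mathcal R$. Shrinking the contour towards $\mathcal R\setminus\Omega$ gives
\begin{equation}\label{upper}
Z(s)=O(e^{\rho's\tau})\quad\text{for some }\rho'<1 .
\end{equation}

\emph{Evaluation of $Z$ as $s\to\infty$.} A packet (\ref{packet}) in $\tilde v_m$ contributes
\[
\int_0^M\sigma^{K-P-1}\beta(\sigma)\,(-\partial_\sigma)^Ke^{s\Theta(a+\sigma)}\,d\sigma .
\]
Deform the path into the polygon $0\to i\sigma_0\to M+i\sigma_0\to M$, with $\sigma_0>m^2\tau$ small and fixed. By (\ref{theta}) the last two sides contribute $O(s^Ke^{\rho s\tau})$. On the first side $\re\Theta$ decreases at a rate bounded away from zero, and Watson's lemma gives $e^{s\Theta(a)}(-s\Theta'(a))^P(c+O(1/s))$, uniformly in the times.

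Let $\tau_0$ be the time of the root, and let $a_0,c_0$ be the exponent and coefficient of the packet formed there. By Proposition~\ref{calc}(ii) and (\ref{theta}), the last expression equals
\begin{equation}\label{watson}
e^{s(\tau-\tau_0)+s\Theta(a_0)}\,(-s\Theta'(a_0))^{p_m+N}\big(c_0J_{\tau-\tau_0}(a_0)+O(1/s)\big).
\end{equation}
As variables of integration take the earliest time $\tau'$ and the lengths of the $N-1$ edges that join vertices. Write the length of the edge leaving $e$ as $\varpi l_e/s$. Then $\tau_0=\tau'+\varpi|l|/s$, where $|l|$ is the largest sum of the $l_e$ along a path to the root. These edges have level at most $m-2$. The argument for (\ref{imag}) therefore gives $|\im a_0|\le m(m-2)(\tau_0-\tau')$, and by (\ref{theta})
\begin{equation}\label{dom}
\big|e^{-s\tau_0+s\Theta(a_0)}\big|\le e^{-s\tau'}e^{-(1-\rho)\varpi|l|}.
\end{equation}
For fixed $l$ and $s\to\infty$, the coefficient $c_0$ tends to the product of the coefficients of the leaves, and (\ref{mob}) gives
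\[
s\big(\Theta(a_0)-\Theta(m)\big)\longrightarrow\sum_{e\ne\text{root}}\epsilon_e(j_e^2-1)l_e .
\]
Put $r_*=-s\Theta'(m)=-is/\varpi$, and note that $-i\epsilon_er_*=-\epsilon_es/\varpi$.

Let $\hat h(s)=\int_0^\tau h(\tau')e^{-s\tau'}d\tau'$. The function $h$ has one sign, and it does not vanish almost everywhere on any interval $(0,\epsilon)$. Hence $e^{\epsilon s}|\hat h(s)|\to\infty$ for every $\epsilon>0$, and the probability measures $h(\tau')e^{-s\tau'}d\tau'/\hat h(s)$ concentrate at $0$. The weight of the earliest vertex supplies this measure, and all other weights $h(\tau_e)$ tend to $h_0$. By (\ref{watson}), (\ref{dom}) and dominated convergence,
\begin{equation}\label{asym}
Z(s)=e^{s\tau+s\Theta(m)}\,r_*^{p_m}J_\tau(m)\,s\hat h(s)\,(B+o(1))+O(s^Ke^{\rho s\tau}),
\end{equation}
where
\[
B=\frac1\varpi\sum_{\text{trees}}h_0^{N_h-1}g_0^{N-N_h}\prod_{\text{leaves}}c_k\,\prod_e(-\epsilon_e)\int_{l\ge0}\exp\Big(-\varpi|l|+\sum_{e\ne\text{root}}\epsilon_e(j_e^2-1)l_e\Big)dl .
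\]
Here $N_h\ge1$ is the number of vertices with weight $h$, and $0^0=1$.

To find $B$, expand $V-Q$ and $W-Q$ in (\ref{model}) by Duhamel's formula, writing $\kappa g_0=g_0+h_0$ and using (\ref{Q}). The same trees appear, with $h$ replaced by $h_0$ and with conjugation replaced by the exchange of $V$ and $W$. A vertex contributes $-\epsilon_e$, and an edge of length $l_e$ contributes $e^{\epsilon_e(j_e^2-1)l_e}$. In $\lim e^{-\varpi\theta}V_m$ the integral over the earliest time gives $1/\varpi$, so this limit is $h_0B$. Comparison with Proposition~\ref{amp} gives an identity of polynomials in $\kappa$, and hence
\[
B=-\frac{c_m}{g_0}\prod_{k=2}^n\Big(1-\frac\kappa{k^2}\Big)\neq0 .
\]
Since $\re\Theta(m)=0$, (\ref{asym}) now shows that $e^{-\rho's\tau}|Z(s)|\to\infty$ for every $\rho'<1$. This contradicts (\ref{upper}).
\end{IEEEproof}

\section{THE MINIMUM TIME}

When the trap is never made stiffer than it was initially, no regularity of the control is needed.

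\begin{theorem}\label{half}
Let $d=1$ or $d=3$, let $g=g_0>0$ be constant, and let $u\le1$ be bounded and measurable. If $T\le\pi$, then $\psi(T)$ is not a stationary state of an isotropic harmonic trap with a frequency $\omega>0$ different from $1$.
\end{theorem}

\begin{IEEEproof}
If $u=1$ almost everywhere, then $\psi(T)$ is $\phi$ up to a phase. Subtracting the two stationary equations shows that $\phi$ cannot be stationary for two different frequencies. So suppose that $u<1$ on a set of positive measure.

There is no conjugate point. Indeed, if $t_1\le T$ were the first positive zero of $y$, then
\[
0\le\int_0^{t_1}(1-u)y\sin t\,dt=\dot y(t_1)\sin t_1\le0 ,
\]
which forces $t_1=\pi$ and $u=1$ almost everywhere.

The departure is regular. Let $t_0$ be the largest time up to which $u=1$ almost everywhere. The function $f=b-1$ vanishes on $[0,t_0]$ and solves $\ddot f+k(t)f=(1-u)b\ge0$, where $k=(b-b^{-3})/(b-1)$ is bounded. On a short interval the retarded Green function of this equation is positive, so $b>1$ just after $t_0$. Hence $\kappa=1$, and $G-g_0=g_0(b^{2-d}-1)$ is nonzero and has one sign there. Theorem~\ref{main} applies.
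\end{IEEEproof}

We turn to Problem~\ref{p2}. The control of \cite{SL} equals $-1$ for a time $T_1$ and then $+1$ for a time $T_2$. From here on $b$ denotes its Thomas-Fermi scale factor, which solves $\ddot b+ub=b^{-2}$ and increases from $1$ to $\gamma$, with $\dot b=0$ at both ends. The switching occurs at the value $b_s$ with $b_s^2=(\gamma^3-\gamma+2)/(2\gamma)$. Put $T_{\rm TF}(\gamma)=T_1+T_2$.

\begin{theorem}\label{limits}
In the setting of Problem~\ref{p2} the following hold.

(i) For every $g>0$ and $\gamma>1$, the control of \cite{SL} does not lead to a stationary state of the final trap.

(ii) For every $g>0$ and $\gamma>1$, we have $T_\varepsilon(g,\gamma)>\pi$ for all sufficiently small $\varepsilon>0$.

(iii) For every $\varepsilon>0$ there is $g_\varepsilon$ such that $T_\varepsilon(g,\gamma)\le T_{\rm TF}(\gamma)$ for all $g\ge g_\varepsilon$ and all $\gamma>1$. Moreover, $T_{\rm TF}(\gamma)<\pi$ for $\gamma\le3.5$.
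\end{theorem}

\begin{IEEEproof}
On the first and second arcs we have, respectively,
\[
\dot b^2=b^2+1-\frac2b\ge b^2-1,\qquad \dot b^2=(\gamma-b)\Big(\gamma+b-\frac2{\gamma b}\Big)\ge(\gamma-1)^2-(b-1)^2 .
\]
So $T_1\le\operatorname{arccosh}b_s$ and $T_2\le\pi/2$. For $\gamma\le3.5$ we have $b_s^2<6<\cosh^2(\pi/2)$, and hence $T_{\rm TF}<\pi$.

(i) The function $y$ equals $\sinh t$ on the first arc and $\sinh T_1\cos(t-T_1)+\cosh T_1\sin(t-T_1)$ on the second. Since $T_2\le\pi/2$, there is no conjugate point for any $\gamma$. The departure is regular by the proof of Theorem~\ref{half}, so Theorem~\ref{main} applies.

(ii) Otherwise there are $\varepsilon_k\to0$, times $t_k\to T\le\pi$, and controls $u_k$ that achieve the tolerance $\varepsilon_k$ at time $t_k$. Extend them by zero to $[0,4]$. Along any trajectory,
\[
\frac d{dt}\cE_1(\psi)=(1-u)\im\int x\bar\psi\,\partial_x\psi\,dx\le2\cE_1(\psi).
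\]
So the $\psi_k$ are bounded in $\Sigma=\{f:f',xf\in L^2\}$, and their time derivatives are bounded in its dual. Along a subsequence, $u_k\to u$ weakly-$*$ and $\psi_k\to\psi$ in $C([0,4];L^2)$. The limit solves (\ref{GP}) with control $u$. Since $\Sigma\subset L^\infty$, Gronwall's inequality in $L^2$ shows that it is the trajectory of $u$. By lower semicontinuity, $\psi(T)$ minimizes $\cE_{\omega_T}$. This contradicts Theorem~\ref{half}.

(iii) Apply Proposition~\ref{lens} with the Thomas-Fermi scale factor. Then $\Psi$ solves (\ref{GP}) with curvature $b$ and coupling $gb$. Put
\[
\mathcal F_b(f)=\tfrac12\int\left(b^{-1}|f'|^2+x^2|f|^2+g|f|^4\right)dx .
\]
We have $\frac d{dt}\mathcal F_b(\Psi)=-\frac{\dot b}{2b^2}\|\partial_x\Psi\|_2^2\le0$. At the final time $\cE_{\omega_T}(\psi)=\gamma^{-1}\mathcal F_\gamma(\Psi)$, and likewise $\min\cE_{\omega_T}=\gamma^{-1}\min\mathcal F_\gamma$. Hence
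\[
\frac{\cE_{\omega_T}(\psi(T_{\rm TF}))}{\min\cE_{\omega_T}}\le\frac{\min\mathcal F_1}{\min\mathcal F_\infty},
\]
where $\mathcal F_\infty$ has no kinetic term. The right side does not depend on $\gamma$. Dilation by $g^{1/3}$ replaces $g$ by $1$ and gives the kinetic term the relative factor $g^{-4/3}$. Approximating the minimizer of $\mathcal F_\infty$ by smooth functions, we see that the right side tends to $1$ as $g\to\infty$.
\end{IEEEproof}

For $1<\gamma\le3.5$ the two limits therefore do not commute:
\[
\lim_{\varepsilon\to0}\ \limsup_{g\to\infty}\ T_\varepsilon(g,\gamma)\ \le\ T_{\rm TF}(\gamma)\ <\ \pi\ \le\ \liminf_{g\to\infty}\ \lim_{\varepsilon\to0}\ T_\varepsilon(g,\gamma).
\]
For $g=0$ the constant control $u=\omega_T$ gives an exact transfer in the time $\pi/(2\sqrt{\omega_T})$. So for $1/4<\omega_T<1$, both the noninteracting and the Thomas-Fermi minimum times are less than $\pi$, while at every finite positive coupling an exact transfer takes longer than $\pi$. The interpolation suggested in \cite{HMC21} thus fails if it is understood as a statement about exact transfers for the full equation.

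\section{CONCLUSION AND FUTURE WORK}

For radial states in isotropic traps, and before the first conjugate point, a regular departure from the scaling law destroys Gaussian decay and so rules out an exact shortcut. At constant repulsive coupling in one and three dimensions, an exact expansion that never stiffens the trap beyond its initial value needs more than half a period. The Thomas-Fermi protocol remains accurate at any fixed energy tolerance when the coupling is large.

Our argument gives no numerical lower bound on the friction, which simulations show can be small \cite{HMC21}. We have also not proved that exact expansion at constant coupling becomes possible at some time beyond $\pi$. That question, the exceptional quenches $\kappa=4,9,\dots$, and anisotropic traps are natural next problems.

\begin{thebibliography}{99}
\bibitem{BS} S. Bachmann and S. Schraven, ``Nonlinear adiabatic theorem for the Gross-Pitaevskii equation,'' arXiv:2611.02231, 2026.
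\bibitem{Muga} J. G. Muga, X. Chen, A. Ruschhaupt, and D. Gu\'ery-Odelin, ``Frictionless dynamics of Bose-Einstein condensates under fast trap variations,'' \emph{J. Phys. B}, vol. 42, 241001, 2009.
\bibitem{Chen} X. Chen, A. Ruschhaupt, S. Schmidt, A. del Campo, D. Gu\'ery-Odelin, and J. G. Muga, ``Fast optimal frictionless atom cooling in harmonic traps: Shortcut to adiabaticity,'' \emph{Phys. Rev. Lett.}, vol. 104, 063002, 2010.
\bibitem{Schaff} J.-F. Schaff, X.-L. Song, P. Capuzzi, P. Vignolo, and G. Labeyrie, ``Shortcut to adiabaticity for an interacting Bose-Einstein condensate,'' \emph{EPL}, vol. 93, 23001, 2011.
\bibitem{Kagan} Yu. Kagan, E. L. Surkov, and G. V. Shlyapnikov, ``Evolution of a Bose-condensed gas under variations of the confining potential,'' \emph{Phys. Rev. A}, vol. 54, R1753, 1996.
\bibitem{Castin} Y. Castin and R. Dum, ``Bose-Einstein condensates in time dependent traps,'' \emph{Phys. Rev. Lett.}, vol. 77, 5315, 1996.
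\bibitem{delCampo} A. del Campo, ``Fast frictionless dynamics as a toolbox for low-dimensional Bose-Einstein condensates,'' \emph{EPL}, vol. 96, 60005, 2011.
\bibitem{SL} D. Stefanatos and J.-S. Li, ``Time-optimal adiabatic-like expansion of Bose-Einstein condensates,'' arXiv:1203.1639, 2012.
\bibitem{SL2} D. Stefanatos and J.-S. Li, ``Frictionless decompression in minimum time of Bose-Einstein condensates in the Thomas-Fermi regime,'' \emph{Phys. Rev. A}, vol. 86, 063602, 2012.
\bibitem{HMC20} T.-Y. Huang, B. A. Malomed, and X. Chen, ``Shortcuts to adiabaticity for an interacting Bose-Einstein condensate via exact solutions of the generalized Ermakov equation,'' \emph{Chaos}, vol. 30, 053131, 2020.
\bibitem{HMC21} T.-Y. Huang, M. Modugno, and X. Chen, ``Effective scaling approach to frictionless quantum quenches in trapped Bose gases,'' arXiv:2107.07976, 2021.
\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega, ``Uniqueness properties of solutions to Schr\"odinger equations,'' \emph{Bull. Amer. Math. Soc.}, vol. 49, pp. 415--442, 2012; arXiv:1110.4873.
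\bibitem{CF} B. Cassano and L. Fanelli, ``Gaussian decay of harmonic oscillators and related models,'' arXiv:1603.06738, 2016.
\bibitem{CT} T. Chambrion and L. Thomann, ``On the bilinear control of the Gross-Pitaevskii equation,'' arXiv:1810.09792, 2018.
\bibitem{BLT} K. Beauchard, H. Lange, and H. Teismann, ``Local exact controllability of a 1D Bose-Einstein condensate in a time-varying box,'' arXiv:1303.2713, 2013.
\bibitem{KPV} C. E. Kenig, G. Ponce, and L. Vega, ``On unique continuation for nonlinear Schr\"odinger equations,'' \emph{Comm. Pure Appl. Math.}, vol. 56, pp. 1247--1262, 2003.
\bibitem{Ecalle} J. \'Ecalle, \emph{Les fonctions r\'esurgentes}. Publ. Math. d'Orsay, 1981--1985.
\bibitem{ZS} V. E. Zakharov and A. B. Shabat, ``Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media,'' \emph{Sov. Phys. JETP}, vol. 34, pp. 62--69, 1972.
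\bibitem{SY} J. Satsuma and N. Yajima, ``Initial value problems of one-dimensional self-modulation of nonlinear waves in dispersive media,'' \emph{Prog. Theor. Phys. Suppl.}, vol. 55, pp. 284--306, 1974.
\bibitem{Carles} R. Carles, ``Nonlinear Schr\"odinger equation with time dependent potential,'' \emph{Commun. Math. Sci.}, vol. 9, pp. 937--964, 2011.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, https://dlmf.nist.gov.
\end{thebibliography}

\end{document}
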